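\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\conv}{\operatorname{conv}}
\title{Finitely many clearing policies cover the capacity region of a switched queueing network with switchover times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider slotted queueing networks with i.i.d.\ arrivals, Markovian routing, a finite downward closed set of schedules, and i.i.d.\ switchover times of finite mean during which all service stops. Suppose that the network is subcritical and that every queue can be reached by some job. We show that it is stabilized by a policy which remembers the order in which the queues last ran low, and reads its schedule from a table indexed by that order. The policy observes one bit per queue. If some queues have no external arrivals, it also follows one job at a time during its pauses. The table depends on the parameters of the network, but there are only finitely many tables, and neither the threshold nor the memory grows with the load or the switchover times. Under complete resource pooling with positive weights and bounded second moments, one table keeps the mean backlog of $d$ queues at load $1-\varepsilon$ within $O(\varepsilon^{-1}\log^{d-2}(1/\varepsilon))$. A two-queue example shows that, in general, neither the memory nor the dependence on the parameters can be dropped.
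\end{abstract}

\section{Introduction}
A random walk in $\Z_+^d$ is \emph{partially homogeneous} if, for some level $N$, the law of its jump from $x$ depends only on
\begin{equation}\label{trunc}
x\wedge N=(\min(x_1,N),\dots,\min(x_d,N)).
\end{equation}
Dimitriou \cite{dim} analysed such walks for $d=2$ by means of boundary value problems. They describe queues with \emph{limited state-dependency}, whose controller cannot tell one long queue from a longer one. He proposed the Markov-modulated version, which allows the controller a finite memory, as a topic for further work.

In \cite{dim} the policy is given and its performance is computed. We study the design question behind that model: how much capacity is lost by a controller that sees only \eqref{trunc} and has a finite memory? For any one subcritical load the answer is easy, since a sufficiently long periodic timetable is stable. But the period must grow as the load approaches capacity or as switching becomes slower. We show that this growth can be avoided. One threshold and one memory, a permutation of the queues, serve for all subcritical parameters. Only a finite table has to be adapted to them.

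\subsection{Related work}
Two-dimensional queues with limited state-dependency go back to \cite{fkm}. The ergodic theory of walks in an orthant is developed in \cite{fmm}.

Without switchover times, the networks considered here are stabilized by the back-pressure and maximum pressure policies \cite{te,dl}. These need no arrival rates, but they use exact queue lengths. Policies that tolerate switchover times are given in \cite{ab,dj,cbwm}. They rely on queue lengths, or on production runs whose size must grow with the load.

\emph{Clearing} policies keep a schedule until a queue empties. They are stable for a single machine \cite{pk} and have been studied as dynamical systems \cite{csr}, but they can be unstable in subcritical networks \cite{ks}. Maximum size matching also uses only the empty/non-empty pattern, and it can be unstable in a switch \cite{kzm}.

The closest positive results that we know are those of Mohan, Gopalan and Kumar \cite{mgk}. They construct throughput-optimal policies that use only the empty/non-empty pattern, for single-hop systems without switchover times whose conflict graph is a path or one of certain clusters of cliques. Their policies need no arrival rates, whereas ours do. Xu and Zhong \cite{xz} study scheduling through a noisy channel, and recover the full capacity in the limit of infinite memory.

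Several of our tools are classical. The permutation is a self-organizing list \cite{mcc}. The table is built by a minimal support argument of Carath\'eodory type, related to minimally semipositive matrices \cite{jks}. Stability is deduced by the fluid limit method \cite{rs,dai}.

\subsection{Our contribution}
\subsubsection{Fundamental contribution}
We work with the networks of Section~\ref{mod}, and assume that every queue can be reached by some job.
\begin{itemize}
\item Every subcritical network is stabilized by a \emph{list policy} (Theorem~\ref{main}). For given queues and schedules there are finitely many list policies. Thus a finite set of policies covers all subcritical arrival laws and routing probabilities, and all switchover laws of finite mean.
\item Under complete resource pooling with positive weights and bounded second moments, one list policy has mean backlog $O(\varepsilon^{-1}\log^{d-2}(1/\varepsilon))$ at all loads $1-\varepsilon$ close to $1$ (Theorem~\ref{heavy}). Up to the logarithms, this is the order for a single-server queue.
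\item In a two-queue system with batch departures, no finite set of memoryless controllers with limited state-dependency covers the capacity region. No single one with finite memory does so either (Theorem~\ref{neg}).
\end{itemize}

\subsubsection{Applications}
The model includes multiclass networks with geometric service times, multi-hop wireless networks with unreliable links, input-queued switches with reconfiguration delay, and polling systems that serve several queues at once.

Section~\ref{mod} defines the model and the policy. Section~\ref{ana} contains the analysis. Applications are given in Section~\ref{app} and explicit tables in Section~\ref{num}. Two proofs are placed in the appendices.

\section{Model description}\label{mod}
Inequalities between vectors, strict or not, hold in every coordinate. We write $|x|$ for the $\ell^1$ norm and $e_i$ for the unit vectors.

There are $d\ge2$ queues and $m$ \emph{activities}, and time is slotted. Activity $k$ takes a job from queue $i(k)$. At the end of the slot the job joins queue $j$ with probability $p_{kj}$, and it leaves the network with the remaining probability. A return to $i(k)$ models an unfinished service or a failed transmission.

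A \emph{schedule} $s\in\Z_+^m$ applies activity $k$ to $s_k$ jobs in one slot. The set $\cS$ of allowed schedules is finite, contains the unit vectors, and is downward closed. Let $N$ be the largest number of jobs that a schedule takes from one queue. A queue is \emph{low} if it holds fewer than $N$ jobs. For $N=1$, low means empty.

The vectors of external arrivals are i.i.d.\ over slots, with finite mean $\lambda$. The schedule can be changed only through a \emph{switchover}, during which nothing is served. Switchovers last i.i.d.\ numbers of slots, possibly zero, with finite mean. The controller may start one at any time and is told when it ends. Arrivals, routing decisions and switchover times are independent. Put
\[
r_k=e_{i(k)}-\sum_jp_{kj}e_j,\qquad r(s)=\sum_ks_kr_k,\qquad v_s=\lambda-r(s).
\]
Thus $v_s$ is the drift in a slot that uses $s$. We make two assumptions.
\begin{itemize}
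\item[(A1)] \emph{Subcriticality.} There is $\mu\in\conv\cS$ with $r(\mu)>\lambda$.
\item[(A2)] \emph{Accessibility.} Every queue $i$ with $\lambda_i=0$ has a \emph{route}. This consists of distinct queues $i_0,\dots,i_l=i$ with $\lambda_{i_0}>0$, and activities $k_1,\dots,k_l$ with $i(k_h)=i_{h-1}$ and $p_{k_hi_h}>0$.
\end{itemize}
The rates $\lambda$ that satisfy (A1) form the \emph{capacity region}.

\begin{definition}
A \emph{table} consists of a schedule $\sigma(\pi)$ for each ordering $\pi$ of the queues, an activity $k(j)$ with $i(k(j))=j$ for each queue $j$, and a route to each queue without external arrivals. The corresponding \emph{list policy} keeps the queues in a list $\pi$ and repeats the following \emph{step}.
\begin{itemize}
\item If no queue is low, it uses $\sigma(\pi)$ for one slot.
\item Otherwise it moves the low queues to the end of the list, keeping their relative order, and takes a \emph{break}.
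\end{itemize}
\end{definition}

A break consists of the following slots. Each of them is preceded by a switchover, and one more switchover ends the break.
\begin{enumerate}
\item The routes of the table are treated in turn. For each, one slot is spent idle, and if external jobs arrive at $i_0$ in that slot, one of them is tagged. Then $l$ slots follow. In the $h$th, activity $k_h$ is applied to the tagged job if there is one and it is in queue $i_{h-1}$. Nothing else is served.
\item Let $j$ be the head of the list. In one last slot, activity $k(j)$ is applied to one job, unless $j$ was low at the start of the step.
\end{enumerate}
If $\lambda>0$, part 1 is void and the policy observes only which queues are low. In all cases it stores only $\pi$, its position in the break and two flags. This takes $O(d\log d)$ bits.

Let $X_n$ and $\pi_n$ be the queue lengths and the list at the start of step $n$. Then $(X_n,\pi_n)$ is a Markov-modulated partially homogeneous random walk. No queue decreases by more than $N$ in one step. We call a Markov chain \emph{stable} if there is a finite set whose return time has finite mean from every initial state. A stable chain eventually enters one of finitely many positive recurrent classes. The steps have bounded mean duration, so it does not matter whether return times are counted in steps or in slots.

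\begin{theorem}\label{main}
Under (A1) and (A2), there is a table whose list policy is stable.
\end{theorem}

The number of tables is bounded in terms of $d$, $m$ and $\cS$ alone. No table contains a rate, a probability or a duration.

\section{Analysis}\label{ana}
The difficulty is that breaks may be very frequent. When some queues hover near zero, the policy can spend most of its time on them. We do not try to prevent this. Instead we choose the table so that the remaining queues make progress however many breaks occur.
\begin{enumerate}
\item[Step 1] We find positive weights $w$ and a family of schedules that decrease $w\cdot x$ and can exactly cancel the arrivals during a break.
\item[Step 2] We assign to each prefix of the list a subfamily, decreasing along the list. If this subfamily and the breaks hold the other queues constant, then $w\cdot x$ must decrease.
\item[Step 3] We show that on the fluid scale the list has, locally, a fixed prefix that contains all positive queues.
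\end{enumerate}

\subsection{The weights}
Fix any routes as in (A2). Let $b$ be the mean change of the queue lengths during a break, not counting the service in part 2. It does not depend on the state or on the rest of the table. Part 1 moves only jobs that arrived during the break, so this change is nonnegative. Each queue gains a job with positive probability, from outside or along its route. Hence $b>0$.

\begin{lemma}\label{weights}
There are a vector $w>0$, a nonempty family $\cF\subset\cS$, activities $k(j)$ with $i(k(j))=j$, and positive numbers $\theta$ and $\alpha_s$ such that
\begin{equation}\label{w}
w\cdot v_s<0\ \ (s\in\cF),\qquad w\cdot r_{k(j)}>0\ \ (1\le j\le d),\qquad \sum_{s\in\cF}\alpha_sv_s+\theta b=0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\theta$ be the largest number such that $r(\mu)\ge\lambda+\theta b$ for some $\mu\in\conv\cS$. By (A1), $\theta>0$. By the minimax theorem there is $c\ge0$ with $c\cdot b=1$ and
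\begin{equation}\label{dual}
c\cdot(r(s)-\lambda)\le\theta\qquad(s\in\cS).
\end{equation}
Among the optimal $\mu$, take one with $|\mu|$ minimal. Suppose that $r(\mu)_i>\lambda_i+\theta b_i$ for some $i$. Then $r(\mu)_i>0$, so $\mu_k>0$ for some $k$ with $i(k)=i$. A small decrease of $\mu_k$ keeps $\mu$ in $\conv\cS$ and decreases no other coordinate of $r(\mu)$. This contradicts minimality. Therefore $r(\mu)=\lambda+\theta b$.

Write $\mu=\sum_{s\in\cF}\alpha_ss$ as a convex combination with positive coefficients. This gives the last identity in \eqref{w}. It also forces equality in \eqref{dual} on $\cF$, that is, $c\cdot v_s=-\theta$ for $s\in\cF$. If $\mu_k>0$, then some $s\in\cF$ has $s_k\ge1$. Applying \eqref{dual} to $s-e_k$ gives $c\cdot r_k\ge0$.

Put $\nu_j=\sum_{k:i(k)=j}\mu_k$, so that $\nu_j\ge r(\mu)_j>0$. Put $P_{jl}=\nu_j^{-1}\sum_{k:i(k)=j}\mu_kp_{kl}$. Then $\nu(I-P)=r(\mu)>0$, so $P$ has spectral radius less than $1$. Hence $g=\sum_{n\ge0}P^n\mathbf 1$ is finite and positive, and
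\[
\sum_{k:i(k)=j}\mu_k\,g\cdot r_k=\nu_j\,((I-P)g)_j=\nu_j>0 .
\]
So we can choose $k(j)$ with $i(k(j))=j$, $\mu_{k(j)}>0$ and $g\cdot r_{k(j)}>0$. Then $w=c+\eta g$ satisfies \eqref{w} for small $\eta>0$.
\end{proof}

\subsection{Construction of the table}
A \emph{word} is a sequence $u$ of distinct queues. Let $Z(u)$ be the set of queues that do not occur in $u$. If $u$ begins with $j$, put
\[
b_u=b-r_{k(j)} .
\]
This is the mean change during a break in which the head $j$ is not low. Since $r_{k(j)}\le0$ outside $j$, we have $b_u\ge b>0$ on $Z(u)$.

Call $A\subset\cF$ \emph{sufficient} for a nonempty word $u$ if there is a vector
\begin{equation}\label{comb}
z=\sum_{s\in A}t_sv_s+fb_u,\qquad t_s\ge0,\quad f\ge0,
\end{equation}
such that $z\ge0$ on $Z(u)$ and $w\cdot z<0$. The family $\cF$ is sufficient for each one-letter word $(j)$, because by \eqref{w}
\[
\sum_{s\in\cF}\alpha_sv_s+\theta b_{(j)}=-\theta r_{k(j)} .
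\]
A family that is sufficient for $u$ is sufficient for every extension of $u$. So we can make the following recursive choice. Put $A_\emptyset=\cF$. If $u$ is obtained by adding one letter to $u^-$, let $A_u$ be minimal among the nonempty subsets of $A_{u^-}$ that are sufficient for $u$. For a word $\pi$ of length $d$, let $\sigma(\pi)$ be an element of $A_\pi$. Then
\begin{equation}\label{nest}
\sigma(\pi)\in A_u\quad\text{for every prefix $u$ of $\pi$.}
\end{equation}
This completes the table. The next lemma is the key to the proof.

\begin{lemma}\label{key}
There is $\gamma>0$ such that $w\cdot v_s\le-\gamma$ on $\cF$ and the following holds. Let $u$ have length between $1$ and $d-1$. If a convex combination $z'$ of $b_u$ and the $v_s$, $s\in A_u$, vanishes on $Z(u)$, then $w\cdot z'\le-\gamma$.
\end{lemma}
\begin{proof}
There are finitely many words, and for each the vectors $z'$ form a compact set. So it is enough to prove $w\cdot z'<0$.

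Suppose that $z'=\sum t'_sv_s+f'b_u$ vanishes on $Z(u)$ and $w\cdot z'\ge0$. Since $w\cdot v_s<0$, we must have $w\cdot b_u\ge0$. Hence the empty family is not sufficient for $u$, and so no proper subset of $A_u$ is. Also $t'\ne0$, because $b_u>0$ on the nonempty set $Z(u)$.

Let $z=\sum t_sv_s+fb_u$ show that $A_u$ is sufficient. Let $\kappa\ge0$ be the largest number with $t''=t-\kappa t'\ge0$. The support $A$ of $t''$ is a proper subset of $A_u$. With $f''=f-\kappa f'$, the vector
\[
z''=z-\kappa z'=\sum_{s\in A}t''_sv_s+f''b_u
\]
is nonnegative on $Z(u)$ and has $w\cdot z''<0$.

If $f''\ge0$, this shows that $A$ is sufficient. If $f''<0$, then $y=\sum t''_sv_s=z''-f''b_u$ is positive on $Z(u)$. Hence $t''\neq0$ and $w\cdot y<0$, so $y$ shows that $A$ is sufficient. Both cases give a contradiction.
\end{proof}

\subsection{The list and the proof of Theorem~\ref{main}}
\begin{lemma}\label{list}
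Fix $n_0$. For $n\ge n_0$, let $L_n$ be the set of queues that are low at the start of at least one of the steps $n_0,\dots,n$. The steps $n\ge n_0$ split into at most $d+1$ intervals, called \emph{stretches}, on which $L_n$ is constant. Each stretch has a word $u$ with $Z(u)=L_n$ such that, in each of its steps, no letter of $u$ is low and the reordered list begins with $u$.
\end{lemma}
\begin{proof}
The sets $L_n$ increase. By induction on $n$, the queues outside $L_n$ precede those in $L_n$ after step $n$. They have never been moved, so they keep their original order.
\end{proof}

By \eqref{nest}, in a stretch with a nonempty word $u$ every step has mean increment $b_u$, or $v_s$ with $s\in A_u$. If $u$ has length $d$, the stretch contains no break.

\begin{proof}[Proof of Theorem~\ref{main}]
There are finitely many types $a$ of step: a slot with a given schedule, a break that serves a given head, and a break whose head is low. For each type, take an i.i.d.\ sequence $\xi^a_1,\xi^a_2,\dots$ of increments, with mean $m_a$. Construct the chain from every initial state with these same sequences. If $T_a(n)$ of the first $n$ steps have type $a$, then
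\[
X_n=X_0+\sum_a\sum_{l\le T_a(n)}\xi^a_l .
\]
Fix an outcome on which all the sequences obey the strong law of large numbers. Take any sequence of initial states with $h=|X_0|\to\infty$. Every subsequence has a further subsequence along which $T_a(\lfloor ht\rfloor)/h$ and $X_{\lfloor ht\rfloor}/h$ converge, uniformly on bounded intervals. The limits $\bar T_a$ and $\bar X$ are Lipschitz, the $\bar T_a$ are nondecreasing, and
\[
\bar X(t)=\bar X(0)+\sum_a\bar T_a(t)m_a\ge0,\qquad \sum_a\bar T_a(t)=t,\qquad|\bar X(0)|=1 .
\]

Let $t>0$ be a point at which all $\bar T_a$ are differentiable and $\bar X(t)\ne0$. We claim that
\begin{equation}\label{fluid}
w\cdot\bar X'(t)\le-\gamma .
\end{equation}
Let $J=\{i:\bar X_i(t)>0\}$. There is $\delta>0$ such that, for large $h$, no queue in $J$ is low in the steps from $\lfloor ht\rfloor$ to $h(t+\delta)$. Split these steps into stretches by Lemma~\ref{list}. Pass to a subsequence along which their endpoints, divided by $h$, converge and their words are constant. The first stretch of positive limiting length converges to an interval $[t,t+\delta']$. Its word $u$ contains $J$, so it is nonempty.

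If $u$ has length $d$, then $\bar X'(t)=v_{\sigma(u)}$ and \eqref{fluid} holds. Otherwise $\bar X'(t)$ is a convex combination of $b_u$ and the $v_s$, $s\in A_u$. For $i\in Z(u)$, the nonnegative function $\bar X_i$ vanishes at $t$, so $\bar X'_i(t)=0$. Lemma~\ref{key} now gives \eqref{fluid}.

It follows that $\bar X(K)=0$ for $K=\lceil\max_iw_i/\gamma\rceil$. Thus $|X_{Kh}|/h\to0$ almost surely, along every sequence of initial states. These variables are bounded by $1+h^{-1}\sum_a\sum_{l\le Kh}|\xi^a_l|$, so they are uniformly integrable. Hence there is $h_0$ such that
\[
\E\,|X_{Kh}|\le h/2\qquad\text{whenever } h=|X_0|\ge h_0 .
\]
Observe the chain at the times $n_0=0$ and $n_{l+1}=n_l+K|X_{n_l}|$, until it is seen in the finite set $B=\{|x|<h_0\}$. Along these times $|X_{n_l}|+n_l/(2K)$ is a nonnegative supermartingale. So the mean time to reach $B$ is at most $2K|X_0|$. Since $\E|X_1|<\infty$, the mean return time to $B$ is finite from every state.
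\end{proof}

\subsection{Performance metrics}
Fix the activities, the routing probabilities and $\cS$. Say that $\lambda^*\ge0$ satisfies \emph{complete resource pooling with positive weights} if there is $w>0$ with the following two properties.
\begin{itemize}
\item For every $s\in\cS$, $w\cdot r(s)\le1=w\cdot\lambda^*$.
\item The point $\lambda^*$ lies in the interior of $\conv\{r(s):w\cdot r(s)=1\}$, relative to the hyperplane $w\cdot z=1$.
\end{itemize}

\begin{theorem}\label{heavy}
Let $\lambda^*$ satisfy this condition and (A2). There is a table with the following property. For every $M$ there are $\varepsilon_0>0$ and $C$ such that, if $\lambda=(1-\varepsilon)\lambda^*$ with $0<\varepsilon<\varepsilon_0$, and the arrivals per slot and the switchover times have second moments at most $M$, then the list policy is stable and
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\,Q(t)\le\frac{C}{\varepsilon}\,\log^{d-2}\frac1\varepsilon .
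\]
Here $Q(t)$ is the total number of jobs at the start of slot $t$.
\end{theorem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\section{Applications}\label{app}
\subsection{Multiclass networks, wireless networks and switches}
In an open multiclass network with geometric service times, each class has one activity and a schedule contains at most one class per station. Let $P$ be the matrix $(p_{kj})$, in which an unfinished service counts as a return to the same class. If every station has load below $1$, then $\mu=(\lambda+\delta\mathbf 1)(I-P)^{-1}$ satisfies (A1) for small $\delta>0$. Here $N=1$. So every such network with accessible classes is stabilized by a finite-state policy that starts switching only when it finds a buffer empty. Unlike the clearing policies of \cite{ks}, it coordinates the stations and may idle.

In a multi-hop wireless network \cite{te}, an activity sends a packet of one commodity over one link, and $\cS$ expresses the interference constraints. Theorem~\ref{main} places no restriction on the conflict graph. It allows failed transmissions and a choice of paths.

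In an input-queued switch, delete the queues that receive no traffic. Then $\lambda>0$ and $N=1$, so the policy sees only which queues are empty. If every port has load below $1$, some table is stable, for any reconfiguration delay of finite mean.

\subsection{Two queues with batch departures}\label{two}
We return to the quarter plane, with bounded batch departures as in \cite{dim}. Take two queues with independent Poisson arrivals of positive rates, no switchover times, and served jobs that always leave. Let $\cS$ be the downward closure of
\[
(4,1),\qquad(3,3),\qquad(1,4).
\]
A \emph{limited controller} has a level $H$ and finitely many memory states. In each slot it draws a schedule $s\le x$ and its next memory state from a law that depends only on $x\wedge H$ and the current memory state. It is \emph{memoryless} if it has one memory state.

Here list policies are limited controllers with $H=4$ and two memory states. By Theorem~\ref{main}, finitely many of them cover the capacity region. Neither the memory nor the choice among several tables can be removed.

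\begin{theorem}\label{neg}
In this system:
\begin{enumerate}
\item[(a)] for every finite set of memoryless limited controllers, there is a subcritical $\lambda$ for which none of them is stable;
\item[(b)] for every limited controller, there is a subcritical $\lambda$ for which it is not stable.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\section{Numerical example}\label{num}
\paragraph{Two queues.}
In the system of Section~\ref{two}, take $\lambda^*=(2,7/2)$ and $w=(1,2)/9$. At $\lambda^*$ the schedules $(3,3)$ and $(1,4)$ have drifts $(-1,1/2)$ and $(1,-1/2)$. The construction in Appendix~\ref{appA} gives
\[
\sigma(1,2)=(3,3),\qquad\sigma(2,1)=(1,4).
\]
The policy uses $(3,3)$ until queue $1$ is low, and then $(1,4)$ until queue $2$ is low. At load $0.99$ the two drifts are $(-1.02,0.465)$ and $(0.98,-0.535)$. One cycle multiplies a large backlog by
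\[
\frac{0.465\times0.98}{1.02\times0.535}\approx0.835 .
\]
By Theorem~\ref{heavy}, the mean backlog at load $1-\varepsilon$ is $O(1/\varepsilon)$.

\paragraph{Three queues.}
Suppose that any two of three queues can be served together, one job from each, and that served jobs leave. Let $0<\lambda^*_i<1$ and $|\lambda^*|=2$. For $u=(1)$ we need a mixture under which queues $2$ and $3$ both grow. No single pair achieves this. It is achieved by serving $\{1,3\}$ for a fraction of time strictly between $1-\lambda_2^*$ and $\lambda_3^*$, and $\{1,2\}$ otherwise. So we may take $A_{(1)}$ to consist of these two pairs, and then $A_{(1,2)}$ consists of $\{1,2\}$. By symmetry, the table serves the first two queues of the list. The policy never computes the fraction.

\section{Conclusion}
For the networks considered here, limited state-dependency costs no capacity, provided that the controller can store one permutation and that its table is chosen for the parameters. The example of Section~\ref{two} shows that some memory and some knowledge of the parameters are needed in general.

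We have not determined whether the tagged jobs can be avoided when some queues have no external arrivals. We have also not bounded the backlog without resource pooling, or treated activities that consume jobs from several queues at once.

\appendix
\section{Proof of Theorem~\ref{heavy}}\label{appA}
Constants below may depend on the network, on $\lambda^*$ and on $M$, but not on $\varepsilon$ or the initial state. The increments and durations of the steps have bounded second moments.

\paragraph{The table.}
Let $\cF=\{s:w\cdot r(s)=1\}$ and $v_s^*=\lambda^*-r(s)$. By the pooling condition, the cone generated by the $v^*_s$, $s\in\cF$, is the hyperplane $w^\perp$. For every proper subset of the queues, this hyperplane contains a vector that is positive on that subset.

Put $A_\emptyset=\cF$. For a word $u$ of length between $1$ and $d-1$, let $A_u$ be a minimal subset of $A_{u^-}$ for which some $\sum_{s\in A_u}t_sv_s^*$ with $t\ge0$ is positive on $Z(u)$. Choose $\sigma(\pi)$ in the family of the prefix of $\pi$ of length $d-1$. Then \eqref{nest} holds for prefixes of length at most $d-1$. Choose the routes and the activities $k(j)$ arbitrarily. Each queue $j$ has an activity, because by pooling some schedule has $r(s)_j>\lambda^*_j\ge0$.

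No nonzero $t'\ge0$ supported on $A_u$ has $\sum t'_sv^*_s\le0$ on $Z(u)$. Otherwise, subtracting from $t$ the largest possible multiple of $t'$ would contradict minimality. By the minimax theorem, there is a probability vector $\ell_u$ on $Z(u)$ with $\ell_u\cdot v_s^*>0$ for all $s\in A_u$.

For $\varepsilon\le1/2$, a queue with $\lambda_i>0$ receives an external job in a given slot with probability at least $\lambda_i^2/M\ge(\lambda^*_i)^2/(4M)$. So the coordinates of $b$ are bounded below. Hence there is $\gamma>0$ such that, for small $\varepsilon$,
\begin{equation}\label{ell}
\ell_u\cdot v_s\ge\gamma\quad(s\in A_u),\qquad\ell_u\cdot b_u\ge\gamma .
\end{equation}

\paragraph{The number of breaks.}
Suppose that the list begins with a word $u$ of length $l$, where $1\le l\le d-1$. The \emph{period} of $u$ consists of the steps before the first one at which a letter of $u$ is low. Let $G_l(T)$ be the supremum, over such words and initial states, of the expected number of breaks that lie in the period and among the first $T$ steps. We claim that
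\begin{equation}\label{G}
G_l(T)\le C\log^{d-1-l}(2T).
\end{equation}

During the period, the increments of $Y_n=\ell_u\cdot X_n$ are at least $-N$. They have bounded conditional second moments, and conditional means at least $\gamma$ by \eqref{ell}. So for a small constant $a>0$, the conditional mean of $e^{-a(Y_{n+1}-Y_n)}$ is at most $e^{-a\gamma/2}$.

Call step $n$ \emph{bad} if it lies in the period and $Y_n\le\gamma n/4$. By Markov's inequality this has probability at most $e^{-a\gamma n/4}$. The expected number of bad steps is therefore bounded. At every other step $n$ of the period, some queue in $Z(u)$ holds more than $\gamma n/4$ jobs. If $l=d-1$, there is only one such queue, so every break with $n\ge4N/\gamma$ is a bad step. This proves \eqref{G} for $l=d-1$.

For $l<d-1$, divide the period into successive \emph{rounds}. A round ends with the first step by which every queue in $Z(u)$ has been low during that round. If a round begins at a step $n$ that is not bad, the next round begins no earlier than $\max(n+1,\,n+\gamma n/(4N)-1)$. So the expected number of rounds that begin before step $T$ is at most $C\log(2T)$.

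By Lemma~\ref{list}, a round consists of at most $d+1$ stretches. A stretch whose word is $u$ is the single final step of the round. Every other stretch has a longer word, so after its first step it lies in the period of a word of length $l+1$. Stretches begin at stopping times. The strong Markov property gives
\[
G_l(T)\le C\log(2T)\,(1+G_{l+1}(T)),
\]
and \eqref{G} follows.

\paragraph{The drift.}
Put $W_n=1+w\cdot X_n$ and $T=\lceil\delta W_0\rceil$. Choose the constant $\delta>0$ so small that $W_n\ge W_0/2$ for all $n<T$, and that, when $W_0$ exceeds a constant, the initially longest queue is not low in any step $n<T$. Let $R$ be the number of breaks among these $T$ steps. For large $W_0$, all their stretches have nonempty words. For bounded $W_0$, the number $T$ is bounded. In both cases \eqref{G} gives
\[
\E R\le C\log^{d-2}(2T).
\]

The conditional mean of $W_{n+1}-W_n$ is $-\varepsilon$ if step $n$ is not a break, and at most $C$ if it is. Summing the conditional means of $W_{n+1}^2-W_n^2$, we obtain
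\[
\E W_T^2-W_0^2\le-2\varepsilon\,\E\sum_{n<T}W_n+CT+C\,\E\Big[R\max_{n<T}W_n\Big].
\]
We have $\max_{n<T}W_n\le CT+U$, where $U$ is the largest absolute value of the martingale part of $W$ up to step $T$. Doob's inequality gives $\E U^2\le CT$. Since $R\le T$,
\[
\E[RU]\le(T\,\E R)^{1/2}(CT)^{1/2}\le CT(1+\E R).
\]
Therefore
\[
\E W_T^2-W_0^2\le-2\varepsilon\,\E\sum_{n<T}W_n+CT\log^{d-2}(2T).
\]

Put $\Lambda=\log^{d-2}(1/\varepsilon)$. We have $\log(2T)\le\log(1/\varepsilon)+\log(C+C\varepsilon W_0)$. Hence, for every $\eta>0$, there is $C_\eta$ with $\log^{d-2}(2T)\le C_\eta\Lambda+\eta\varepsilon W_0$. Also $TW_0\le2\sum_{n<T}W_n$. Taking $\eta$ small, we arrive at
\begin{equation}\label{drift}
\E W_T^2-W_0^2\le-\varepsilon\,\E\sum_{n<T}W_n+C\Lambda T .
\end{equation}
Outside a finite set, the right side is at most $-T$. Stability follows by the supermartingale argument that ended the proof of Theorem~\ref{main}.

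Now apply \eqref{drift} to successive blocks, each of length $\lceil\delta W\rceil$ computed at its start. Let $\tau$ be the first end of a block at or after step $n$. There are at most $n$ blocks before $\tau$, and
\[
\E\tau\le n+1+\delta\,\E\max_{l<n}W_l\le C(n+W_0).
\]
Summation gives
\[
\varepsilon\,\E\sum_{l<n}W_l\le W_0^2+C\Lambda(n+W_0).
\]
The first $n$ slots lie within the first $n$ steps. The sum of $Q(t)$ over the slots of step $l$ has conditional mean at most $CW_l$. Dividing by $\varepsilon n$ and letting $n\to\infty$ completes the proof.\qed

\section{Proof of Theorem~\ref{neg}}\label{appB}
Every schedule satisfies $s_1+2s_2\le9$. Equality holds only for $(3,3)$ and $(1,4)$, which we call \emph{tight}. Each tight schedule removes a job from both queues. Hence:
\begin{itemize}
\item[$(*)$] If some queue is below $H$ and receives no arrivals for $H$ slots, then one of these slots uses a schedule that is not tight.
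\end{itemize}

\paragraph{Part (a).}
Let $\lambda^*$ lie strictly between $(3,3)$ and $(1,4)$. Suppose that a memoryless controller is stable for $\lambda=(1-\varepsilon)\lambda^*$. Under a stationary law the mean schedule is $\lambda$. So the schedule fails to be tight with probability at most $9\varepsilon$. Since $|\lambda|\le6$, $(*)$ shows that some queue is below $H$ with probability at most $9\varepsilon He^{6H}$.

Let $\mu^0$ be the controller's mean schedule on $\{x_1,x_2\ge H\}$. It follows that $|\lambda-\mu^0|=O(\varepsilon)$. Given finitely many controllers, choose $\lambda^*$ different from all their vectors $\mu^0$. For small $\varepsilon$, none of them is stable.

\paragraph{Part (b).}
Suppose that some limited controller is stable for every subcritical $\lambda>0$. On $\{x_1,x_2\ge H\}$ its memory is an autonomous finite Markov chain. Each closed communicating class of that chain has a mean schedule $\mu$. Choose $0<\varepsilon<1/10$ so that no coordinate of any such $\mu$ lies in $(3-10\varepsilon,3)$. Let $\lambda=(3-\varepsilon,3-\varepsilon)$.

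Consider the \emph{auxiliary chain} formed by $x_1$ and the memory, when queue $2$ is treated as being always at least $H$. Its law does not depend on $\lambda_2$. We first show that it visits the finite set $\{x_1<H\}$ only finitely often, almost surely.

If not, this set contains a recurrent state $z$. Every closed class of the memory that can be entered from $z$ at a level $x_1\ge H$ has $\mu_1>\lambda_1$. Indeed, equality is excluded by the choice of $\varepsilon$. If $\mu_1<\lambda_1$, one large arrival and the strong law would give a positive probability of never returning. So the excursions from $\{x_1<H\}$ have finite mean length, and $z$ is positive recurrent.

Under the corresponding stationary law, the mean service of queue $1$ is $\lambda_1$. By $(*)$, the mean service $\bar\mu_2$ of queue $2$ is less than $(9-\lambda_1)/2$. Choose $\lambda_2'$ strictly between these two numbers. Then $(\lambda_1,\lambda_2')$ is subcritical. Start from $z$ with $x_2$ large. By the strong law, with positive probability queue $2$ stays above any prescribed level forever. This contradicts stability.

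So the auxiliary chain eventually stays in $\{x_1\ge H\}$, with its memory in a closed class. This class has $\mu_1\le\lambda_1$, and hence $\mu_1\le3-10\varepsilon$. Its drift $v=\lambda-\mu$ satisfies
\[
v_1\ge9\varepsilon,\qquad v_1+2v_2\ge-3\varepsilon\ge-v_1/3 .
\]
Therefore $v_1+1.4v_2\ge v_1/15>0$. The cumulative change of $x_1+1.4x_2$ along the auxiliary chain is thus almost surely bounded below. Choose $C$ so that it stays above $-C$ with probability at least $0.9$, from each of the finitely many initial states with $x_1<H$.

Start the real system with $x_1<H$ and $x_2=n$ large. It agrees with the auxiliary chain until $x_2<H$. So, with probability at least $0.9$, the backlog stays at least $n-C$ until that time, and if that time is finite then $x_1\ge1.3n$ at it. The same holds with the two queues exchanged.

Let $B$ be a finite set, and take $n$ large. With probability at least $0.9^k$, the system either avoids $B$ forever or reaches a backlog of $1.3^kn$ before it enters $B$. At most six jobs leave in a slot. Hence the mean time to reach $B$ is at least
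\[
0.9^k\,\big(1.3^kn-\max_B|x|\big)/6
\]
for every $k$. Since $0.9\times1.3>1$, it is infinite. This contradicts stability.\qed

\end{document}
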